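# POST-NONLINEAR STATE-SPACE MODELS: IDENTIFIABILITY WITH UNKNOWN SENSORS, UNKNOWN NOISE AND NO COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The non-parametric state-space model (NPSSM) observes a latent causal process through nonlinear mixing, additive noise and sensor distortion. Its identifiability theorem is false as stated. Other guarantees for noisy observations either exclude distortion or require injective conditional-expectation operators. We prove that sensor-wise distortions, the noise law and the individual latent variables can be identified together, without such injectivity. For bounded or light-tailed signals with Gaussian noise, the original variability condition suffices. The sensors may saturate, the noise may have an unknown covariance across sensors and time, and the transition may have finite rank. The general theorem also covers non-parametric noise and heavier tails, and an extension covers triangular cross-talk between sensors. The main step shows that the ranks of dependent noisy readings determine their undistorted scale. Its proof uses the factorization theory of entire functions.

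## 1 INTRODUCTION

State-space models explain a time series by a hidden dynamical system, and their states can be interpreted only if the data determine them. The paper *Non-Parametric State-Space Models: Identifiability, Estimation and Forecasting*, cited below as [NPSSM], studies

$$
\underbrace{z_{kt}=f_k(\mathrm{Pa}(z_{kt}),\epsilon_{kt})}_{\text{Transition}},\qquad 
\underbrace{\mathbf x_t=g_1\big(g_2(\mathbf z_t)+\eta_t\big)}_{\text{Post-nonlinear emission}}. \tag{1}
$$

Its Theorem 1 asserts that sufficiently variable transitions identify $\mathbf z_t$ up to permutation and component-wise transformations.

The emission is the difficult part of this claim. The proof in [NPSSM] cancels a common noise distribution from the true and learned models, which presupposes that the distortion has already been undone. Section 5 gives a counterexample to the statement itself. Other results leave a gap here. Hälvä et al. (2021) remove unknown i.i.d. noise, but only without distortion. Fu et al. (2026) and Li et al. (2025) allow general emissions, but assume injective operators between time steps. This *completeness* requirement excludes all transitions of finite rank, and all systems in which some variable has no child.

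In this work, we identify the distortion first, using only the dependence between readings and the smoothness of the noise. We take $g_1$ to act sensor by sensor, as is usual in post-nonlinear models (Taleb & Jutten, 1999), and then extend to triangular $g_1$. Our contributions are as follows:

- We identify the distortion, the noise law, the latent dimension and the latent variables without completeness (Theorem 1). The distortion need not be invertible.
- For light-tailed signals and Gaussian noise, we show that the variability condition of [NPSSM] is enough, even when the noise is serially correlated (Corollary 1).
- We extend the result to nonlinear triangular cross-talk (Theorem 2).
- We prove a calibration theorem that needs neither stationarity nor a Markov property (Theorem 3), and give examples that mark its limits.

## 2 PROBLEM FORMULATION

### 2.1 NPSSM WITH UNKNOWN SENSORS AND IDENTIFIABILITY

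We observe $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^m$, where $T\ge L+1$ and $L$ is the maximum lag. The following conventions apply to both the true model and the learned model, whose objects carry hats.

The state space $\mathcal Z\subseteq\mathbb R^n$ is a product of nondegenerate closed intervals, bounded or not. The first $L$ states have a positive joint density. Given the past, $\mathbf z_t$ has density
$$p(z\mid a)=\prod_{k=1}^n p_k(z_k\mid a),\qquad a=(\mathbf z_{t-1},\dots,\mathbf z_{t-L}),$$
as implied by independent process noises in Eq. (1). In the interior, $p_k(u\mid a)$ is positive, continuous, and $C^2$ in $u$. The mixing $g_2:\mathcal Z\to\mathbb R^m$ is continuous, injective and proper, and none of its coordinates is constant. The measurement noise is independent of the latent process. We call
$$\mathbf s_t=g_2(\mathbf z_t)\quad\text{the signal},\qquad \mathbf Y_t=\mathbf s_t+\eta_t\quad\text{the readings}.$$
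Except in Section 2.2, the observations are $x_{jt}=g_{1,j}(Y_{jt})$.

**Definition 1** (Identifiability). *The latent process is identified if $\hat n=n$ and $(h(\hat{\mathbf z}_t))_{t\le T}\overset d=(\mathbf z_t)_{t\le T}$ for a homeomorphism of the form $h(w)=(h_k(w_{\pi(k)}))_k$, where $\pi$ is a permutation.*

Such a map preserves conditional independences, so it preserves the time-lagged causal graph.

Call a scalar random variable *smooth* if its characteristic function is $O(e^{-c|\xi|^\beta})$ for some $c>0$ and $\beta>3/2$. Gaussian variables of any positive variance are smooth, as are stable variables of index above $3/2$. Call $V$ *light-tailed* if $\mathbb E e^{c|V|^2}<\infty$ for every $c$. A scalar $V$ has *one light tail* if its positive or its negative part is light-tailed.

Suppose a reading $Y$ has a smooth summand independent of everything else, and let $Y'$ collect the other readings. For bounded measurable $\alpha$, the function
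$$F_\alpha(y)=\mathbb E\big[\alpha(Y')\,\mathbf 1\{Y\le y\}\big] \tag{2}$$
extends to an entire function (Appendix A1).

**Definition 2** (Prime reading). *A family of entire functions is prime if there is no transcendental entire function $R$ such that all members are constant on each level set of $R$. A reading is prime if its family (2) is prime.*

Corollary 1 and Proposition 1 derive primeness from ordinary probabilistic assumptions.

**Theorem 1.** *Suppose the true and learned models give the same law to $(\mathbf x_1,\dots,\mathbf x_T)$. Assume:*

1. *In both models, each $g_{1,j}$ is monotone and $\eta_{jt}=E_{jt}+\xi_{jt}$. The $E_{jt}$ are smooth, mutually independent, and independent of the otherwise arbitrary array $\xi$ and of the latent process. Each true $g_{1,j}$ is strictly monotone on some interval.*

2. *In the true model, each sensor has at least one prime reading.*

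3. *Both models satisfy (N1), or both satisfy (N2).*
   - *(N1) The array $(\eta_1,\dots,\eta_T)$ is centered Gaussian, and no linear functional of $(\mathbf s_1,\dots,\mathbf s_T)$ has a nondegenerate Gaussian convolution factor.*
   - *(N2) The $\eta_t$ are i.i.d. and the $\mathbf s_t$ are identically distributed. No linear functional of $\mathbf s_1$ has a nondegenerate Gaussian factor. For some $\rho<3$, $\mathbb E e^{\lambda\cdot\mathbf s_1}\le Ce^{C|\lambda|^\rho}$ on $\mathbb R^m$. For no $\lambda\in\mathbb C^m$ is $\mathbb E[e^{\lambda\cdot\mathbf s_2}\mid\mathbf s_1]$ almost surely zero.*

4. *In the true model, for each interior $z$, the following $2n+1$ functions of $a$ are linearly independent:*
$$1,\qquad \partial_{z_k}\log p_k(z_k\mid a),\qquad \partial^2_{z_k}\log p_k(z_k\mid a)\qquad(k\le n).$$

*Then there is an invertible coordinate-wise affine map $A$ such that:*

- *(i) $(\hat{\mathbf Y}_t)_t\overset d=(A\mathbf Y_t)_t$, and $\hat g_1\circ A=g_1$ almost everywhere;*
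- *(ii) after this change of units, the two signal processes have the same law, and so do the two noise processes, up to a constant shift;*
- *(iii) the latent process is identified.*

The proofs are in Appendix A2. Condition 4 is the variability condition of [NPSSM]. Differentiating a linear relation with respect to $a$ shows that their condition implies ours. Assumption (N2) is the one that Hälvä et al. (2021) use in the absence of distortion. For light-tailed signals, primeness is automatic.

**Corollary 1.** *Let the two models give the same law to the observations. Suppose the distortions are as in condition 1, both signals are light-tailed, and condition 4 holds. Then (i)–(iii) hold in each of the following cases.*

- *(a) Both noise arrays are centered Gaussian, with arbitrary nonsingular $mT\times mT$ covariance matrices.*
- *(b) Condition 1 and (N2) hold in both models, and the true $\eta_t$ is the independent sum of a nondegenerate Gaussian vector and an arbitrary light-tailed vector.*

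Case (a) covers every model above with a compact state space that satisfies condition 4. It needs no stationarity and no redundant sensors.

### 2.2 NPSSM WITH CROSS-TALK BETWEEN SENSORS

Call $g_1$ *triangular* if its $j$th component depends only on $y_1,\dots,y_j$ and is strictly increasing in $y_j$. Each sensor may then be distorted by all the preceding ones, as in an autoregressive flow.

**Theorem 2.** *Let $g_1,\hat g_1$ be triangular homeomorphisms from $\mathbb R^m$ onto the same set, and let the two models give the same law to the observations. Suppose both signals are light-tailed, both noise arrays are centered nondegenerate Gaussian, and condition 4 holds. Suppose also that no $Y_{jT}$ is conditionally independent of $(\mathbf Y_1,\dots,\mathbf Y_{T-1})$ given $(Y_{1T},\dots,Y_{j-1,T})$. Then $\hat g_1^{-1}\circ g_1$ is affine, and (ii) and (iii) hold.*

## 3 CALIBRATION FRAMEWORK

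The main step makes no use of the latent dynamics.

**Theorem 3** (Calibration). *Let the two signal processes be arbitrary, and let the observations have the same law. Then conditions 1 and 2 imply conclusion (i).*

Conclusion (ii) uses only condition 3 in addition. Thus (i) and (ii) also apply to the non-stationary model of [NPSSM], and reduce its identifiability problem to the noise-free one.

**Idea of the proof.** Plot one conditional distribution function of a reading against another. An increasing distortion does not change this curve. Smooth noise makes each model an entire parametrization of its complex extension. By uniformization, the two parametrizations have the form $\Psi\circ R$ and $\Psi\circ\hat R$. Primeness and growth estimates force $R$ and $\hat R$ to be affine.

**Checking primeness.** Let $F(y\mid a)$ be the distribution function of $Y_{jt}$ given the latent past $a$.

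**Proposition 1.** *Under condition 1, the reading $Y=Y_{jt}$ is prime in the following case.*

- *(a) For some set $Y''$ of other readings, $Y$ is not independent of $Y''$, and $Y=V+\ell(Y'')+G$. Here $\ell$ is linear, $V$ has one light tail, and $G$ is nondegenerate Gaussian and independent of $(V,Y'')$.*

*Now let $t>L$. Suppose $\eta_t$ is independent of $(\eta_{t-L},\dots,\eta_{t-1})$, and that the characteristic function of the latter vector is nonzero on a dense set. Then $Y$ is also prime in each of the following cases.*

- *(b) There are interior $a,a'$ for which no relation $1-F(y\mid a)\sim c\,(1-F(y\mid a'))^r$ with $c,r>0$ holds as $y\to+\infty$.*
- *(c) The transition is complete: if $D$ is bounded and $\int D(z)p(z\mid a)\,dz=0$ for all $a$, then $D=0$ almost everywhere.*

Cases (b) and (c) need no moments. Case (b) holds, for example, when two of the conditional laws are distinct Gaussians. Case (c) shows that completeness is one of several ways to meet condition 2.

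## 4 RELATED WORK

**Identifiability of Latent Temporal Processes** Yao et al. (2022) prove component-wise identifiability without measurement noise, using the cross-derivative argument of Hyvärinen et al. (2019). The last step of our proof is their argument. [NPSSM] combines it with the known-noise deconvolution of Khemakhem et al. (2020).

**Unknown Measurement Noise** Gassiat et al. (2020; 2022) show that dependence separates a signal from unknown additive noise. Hälvä et al. (2021) extend this, and we use their theorem under (N2). Identifying a Gaussian noise variance by excluding Gaussian factors from the signal is classical (see Schwarz & Van Bellegem, 2010). All these results observe the readings on their original scale.

**Operator Methods** Hu & Schennach (2008) and Hu & Shum (2012) introduce spectral arguments based on injective integral operators. Fu et al. (2026), Li et al. (2025) and Li et al. (2026) adapt them to representation learning. Their emissions are more general than ours, but each assumes operator injectivity. Our proofs do not use these results.

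**Unknown Transformations** Horowitz (1996) identifies a transformation of the response using observed covariates. Taleb & Jutten (1999) and Lyu & Fu (2022) exploit linear mixing. Here the mixing is nonlinear and there are no covariates. Our Lemma 1 uses the classical Riemann surface of an analytic curve, and is close to the common-factor construction of Eremenko & Rubel (1996).

## 5 EXAMPLES

### 5.1 AN IDENTIFIABLE MODEL WITHOUT COMPLETENESS

Let $\mathcal Z=[-1,1]^2$, $L=1$, and
$$p_k(u\mid a)=\tfrac12\big(1+u\,c_k(a)\big),\qquad c_1=a_1/2,\qquad c_2=e^{a_1}/3 .$$
The functions in condition 4 are $1$, $r_k$ and $-r_k^2$, where $r_k=c_k/(1+z_kc_k)$. A rational function of $a_1$ equals a rational function of $e^{a_1}$ only if both are constant, so condition 4 holds.

The transition operator has rank four, and $z_2$ has no child. Nevertheless, Corollary 1 identifies both variables under any admissible mixing, unknown clipped sensors and unknown colored Gaussian noise.

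### 5.2 VIOLATIONS OF THE ASSUMPTIONS

**A counterexample to Theorem 1 of [NPSSM].** On $\mathbb R^2$, let $p_k(\cdot\mid a)=\mathcal N(m_k,v_k)$, where
$$1/v_k=2+\cos ka_1,\qquad m_k/v_k=\sin ka_1\qquad(k=1,2).$$
The variability condition holds because the trigonometric system is linearly independent. Take standard white Gaussian noise in both models. In the true model, let $g_2(z)=(z_1,z_2/\sqrt2)$ and $g_1(y)=(y_1,\sqrt2y_2)$. In the learned model, let both maps be the identity and set $\hat{\mathbf z}_t=(z_{1t},z_{2t}+\omega_t)$, with independent standard normal $\omega_t$.

Since $z_2$ has no child, the learned process is again an NPSSM, and the observations have the same law. However, the mutual informations satisfy
$$I(\hat{\mathbf z}_{t-1};\hat{\mathbf z}_t)<I(\mathbf z_{t-1};\mathbf z_t)<\infty .$$
Indeed, equality in the data-processing inequality would make the posterior of $z_{1,t-1}$ given $\mathbf z_t$ a function of $\hat{\mathbf z}_t$. As $(z_{1t},z_{2t},\hat z_{2t})$ has a positive density, that posterior could not depend on $z_{2t}$, whereas it does.

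So no invertible map relates the two latent processes. The readings are prime by Proposition 1(b), so condition 3 cannot be omitted. A similar role of childless variables appears in Zhang et al. (2018).

**Light tails cannot be relaxed to sub-Gaussian tails in Proposition 1(a).** Let $N$ be the distribution function of $W+G$, where $W$ is bounded and $G$ is an independent standard normal. Toss one fair coin. On heads, each of two readings is the maximum of two fresh draws from $N$. On tails, each is the minimum.

The readings are dependent. A maximum or minimum of two numbers is their mean plus or minus half their absolute difference. Hence each reading is a sub-Gaussian variable plus the independent summand $(G_1+G_2)/2$.

After applying the distortion $N$, the observed law does not depend on $W$. Yet each reading has marginal law $N$, and the choices $W=0$ and $W=\pm1$ are not affinely related. So primeness cannot be omitted from Theorem 3.

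**Calibration fails for Laplace noise, even with bounded signals.** Given a fair coin $B$, draw two signals independently from a $C^\infty$ density $u_B$ that is positive exactly on $(-1,1)$, with $u_0\ne u_1$. Add standard Laplace noise.

Let $\phi$ be a non-affine $C^\infty$ diffeomorphism, equal to the identity outside $[-\frac12,\frac12]$ and sufficiently $C^3$-close to it. The conditional density $q_B$ of $\phi(Y)$ satisfies $q_B-q_B''\ge0$, with equality outside $[-1,1]$. Hence $\phi(Y)$ is again a bounded signal plus standard Laplace noise.

## 6 CONCLUSION AND FUTURE WORK

With a smooth noise component, dependence between readings can calibrate unknown sensors. This gives identifiability of post-nonlinear state-space models without completeness of the dynamics. We have not treated arbitrary non-triangular distortions, or noise with no smooth component. Our results concern population distributions, and estimation rates remain open.

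# APPENDIX

## A1 NOTATIONS AND CITED RESULTS

Besides the uniformization, Picard and Hadamard theorems, we use the following results. For the first four, see Hayman (1964), Nevanlinna (1970) and Titchmarsh (1939).

- **Pólya.** If $\Psi,R$ are entire, $R$ is transcendental and $\Psi\circ R$ has finite order, then $\Psi$ has order zero.
- **Wiman.** A nonconstant entire $\Psi$ of order below $1/2$ satisfies $\limsup_{r\to\infty}\min_{|w|=r}|\Psi(w)|=\infty$.
- **Denjoy–Carleman–Ahlfors.** An entire function with two distinct finite asymptotic values has order at least one.
- **Phragmén–Lindelöf.** Let a function be holomorphic in a quadrant, continuous on its closure and bounded on its boundary. If it is $O(e^{\varepsilon|\lambda|^2})$ for every $\varepsilon>0$, it is bounded. A bounded holomorphic function on a half-plane, continuous on the closure, is bounded by its boundary supremum.
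- **Hälvä et al. (2021, Theorem 1).** Among additive models satisfying (N2), the law of $(\mathbf Y_1,\dots,\mathbf Y_T)$, $T\ge2$, determines the laws of $(\mathbf s_1,\dots,\mathbf s_T)$ and $\eta_1$, up to moving one constant vector between signal and noise.

A *smooth distribution function* is the distribution function of $U+E$, where $E$ is smooth and independent of $U$. It has the following property.

**(S)** *It extends to an entire function of order below $3$, is bounded on horizontal strips, and tends to $0$ and $1$ at the left and right ends of every horizontal line.*

To see this, apply Fourier inversion to the density $q$ of $E$. It gives
$$|q(x+iv)|\le C\exp\big(C|v|^{\beta/(\beta-1)}\big),\qquad \beta/(\beta-1)<3 .$$
By the Riemann–Lebesgue lemma, $q(x+iv)\to0$ as $|x|\to\infty$. So the distribution function of $E$, extended by $N(x+iv)=N(x)+i\int_0^v q(x+ir)\,dr$, satisfies (S). Averaging its real translates preserves (S).

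A smooth distribution function is analytic, so it is strictly increasing on $\mathbb R$. Under condition 1, write each reading as $Y_i=U_i+E_i$. The same bounds show that the functions (2) are entire, as is the joint distribution function $H(y)=\mathbb E\prod_iN_i(y_i-U_i)$ of all readings.

Finally, a light-tailed vector $V$ satisfies
$$\log\mathbb Ee^{\lambda\cdot V}=o(|\lambda|^2)\qquad(\lambda\text{ real},\ |\lambda|\to\infty). \tag{3}$$
The upper bound follows from $\lambda\cdot V\le\varepsilon|\lambda|^2+|V|^2/(4\varepsilon)$, and the lower bound from Jensen's inequality.

## A2 IDENTIFIABILITY THEORY

### A2.1 AUXILIARY LEMMAS

**Lemma 1** (Common factor). *Let $(F_\alpha)$ and $(\hat F_\alpha)$ be families of entire functions. Suppose $F_\alpha=\hat F_\alpha\circ\phi$ on a fixed neighborhood of $y_0$, where $\phi$ is holomorphic. Suppose one member satisfies $F_0'(y_0)\ne0$. Then there are entire $R,\hat R,\Psi_\alpha$ with*
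$$F_\alpha=\Psi_\alpha\circ R,\qquad \hat F_\alpha=\Psi_\alpha\circ\hat R,\qquad R=\hat R\circ\phi\ \text{ near }y_0 .$$

*Proof.* Let $X$ be the disjoint union of two planes. Let $\mathbf F$ be the family equal to $(F_\alpha)$ on the first plane and to $(\hat F_\alpha)$ on the second. Its member $f$ of index $0$ is nowhere locally constant.

*Local form.* Near $x\in X$, choose a coordinate $\tau$ with $f=f(x)+\tau^k$. Let $d$ be the greatest common divisor of all positive exponents in the Taylor series of all members. Then $\mathbf F=P_x(\tau^d)$ for a family $P_x$ of holomorphic functions on a disc $\Delta_x$.

If $P_x(\sigma)=P_x(\sigma')$, then $\sigma'=\omega\sigma$ with $\omega^{k/d}=1$. For each such $\omega\ne1$, the choice of $d$ gives a member of $P_x(\omega\sigma)-P_x(\sigma)$ that is not identically zero. After shrinking $\Delta_x$, the map $P_x$ is therefore injective.

*Gluing.* Identify $\sigma\in\Delta_x$ with $\sigma'\in\Delta_{x'}$ when $P_x=P_{x'}\circ\chi$ for a local biholomorphism $\chi$ taking $\sigma$ to $\sigma'$. This equivalence relation is open. Each disc injects into the quotient $\Sigma$, and the transition maps are holomorphic.

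The relation is also closed. Suppose distinct equivalent pairs converge to $(\sigma,\sigma')$. They lie on the analytic curve where the index-$0$ members agree. That curve has finitely many branches at $(\sigma,\sigma')$, so one branch contains infinitely many of the pairs. By the identity theorem, $P_x$ and $P_{x'}$ agree along this branch. Parametrize it injectively by a disc. Both coordinates of the parametrization are injective, because $P_x$ and $P_{x'}$ are. They are therefore local biholomorphisms, and they supply $\chi$.

Thus $\Sigma$ is a Hausdorff Riemann surface. The local maps $\tau^d$ agree in $\Sigma$ away from the centers of the charts, and at the centers by closedness. They define a holomorphic surjection $\Pi:X\to\Sigma$ through which $\mathbf F$ factors. Also $\Pi(y)=\Pi(\phi(y))$ near $y_0$, with the two arguments in their respective planes. In particular, $\Sigma$ is connected.

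*Uniformization.* The surface $\Sigma$ receives a nonconstant holomorphic map from $\mathbb C$, so its universal cover is not the disc. It carries a nonconstant holomorphic function, so it is not the sphere. Its universal cover is therefore $\mathbb C$. Lift $\Pi$ on the two planes to $R$ and $\hat R$, with $R(y_0)=\hat R(\phi(y_0))$. Pull the functions on $\Sigma$ back to obtain $\Psi_\alpha$. Uniqueness of lifts gives $R=\hat R\circ\phi$ near $y_0$. ∎

**Lemma 2** (Inner factors). *Let $F$ be a smooth distribution function.*

- *(a) $F$ has no nonzero complex period.*
- *(b) If $F=\Psi\circ R$ with $\Psi$ entire and $R$ a polynomial, then $R$ is affine and $\Psi$ has order at least one.*
- *(c) Suppose $F$ is constant on the level sets of a transcendental entire $R$. Then every entire function constant on those sets equals $\Psi\circ R$ for some entire $\Psi$. Moreover, $R(y)$ has a finite limit $w$ as $y\to+\infty$.*

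*Proof.* (a) A real period contradicts the limits in (S). A non-real period, together with boundedness on strips, would make $F$ bounded and hence constant.

(b) The function $\Psi$ has the asymptotic values $0$ and $1$ along the two ends of $R(\mathbb R)$. Its order is therefore at least one. The order of $F$ is $\deg R$ times that of $\Psi$, so $\deg R\le2$. If $\deg R=2$, then $F(y)=F(c-y)$ for some $c\in\mathbb C$. Letting $y\to+\infty$ contradicts (S).

(c) An entire function constant on the level sets descends to a holomorphic function on $R(\mathbb C)$, by local inversion and removal of singularities. It remains to show that $R$ is onto and has a limit.

If $R$ is not onto, it omits exactly one value $w_0$ by Picard's theorem, and $R=w_0+e^Q$ with $Q$ entire. Then $F=\Theta\circ Q$ for a nonconstant periodic entire $\Theta$. Such a function takes some value on an arithmetic progression, so its order is at least one. By Pólya's theorem $Q$ is a polynomial, and by (b) it is affine. This makes $F$ periodic, contrary to (a).

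Hence $F=\Psi\circ R$ with $\Psi$ entire, and $\Psi$ has order zero by Pólya's theorem. On the connected set $R(\mathbb R)$ we have $|\Psi|\le1$, so this set is bounded by Wiman's theorem. The cluster set of $R(y)$ as $y\to+\infty$ is connected and lies in the discrete set $\Psi^{-1}(1)$. It is therefore a single point. ∎

**Lemma 3** (Rigidity). *Let two families of entire functions satisfy $F_\alpha=\hat F_\alpha\circ\phi$ on an open interval $I$, where $\phi:I\to\mathbb R$. Suppose $F_0,\hat F_0$ are smooth distribution functions and $(F_\alpha)$ is prime. Then $\phi$ is affine and increasing.*

*Proof.* We have $\phi=\hat F_0^{-1}\circ F_0$. Choose $y_0\in I$ with $F_0'(y_0)\neq0$ and $\hat F_0'(\phi(y_0))\ne0$. Then $\phi$ extends holomorphically near $y_0$, and Lemma 1 applies.

By primeness, $R$ is a polynomial. By Lemma 2(b), $R$ is affine and $\Psi_0$ has positive order. Since $\hat F_0=\Psi_0\circ\hat R$ has finite order, Pólya's theorem makes $\hat R$ a polynomial. By Lemma 2(b), it too is affine.

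So $\phi$ agrees with an affine map $A$ near $y_0$. The identity $F_0=\hat F_0\circ A$ extends to $\mathbb R$, which gives $\phi=A$ on $I$. ∎

**Lemma 4** (Light tails). *Let $\mu_1\ne\mu_2$ be probability laws with a light tail on the same side, and let $\sigma>0$. Then the distribution functions $F_1,F_2$ of $\mu_i*\mathcal N(0,\sigma^2)$ form a prime family.*

*Proof.* After reflecting and scaling, the light tail is on the right and $\sigma=1$. Let $\mathcal V$ be the two-dimensional span of $1-F_1$ and $1-F_2$. Each nonzero $S\in\mathcal V$ has the form
$$S(y)=\int\big(1-\Phi(y-u)\big)\,\nu(du),$$
where $\Phi$ is the normal distribution function and $\nu\ne0$ is a linear combination of $\mu_1,\mu_2$. Splitting the integral at $u=\varepsilon y$ gives
$$|S(y)|\le e^{-(1-o(1))y^2/2}\qquad(y\to+\infty). \tag{4}$$

Suppose the family is not prime. By Lemma 2(c), each $S\in\mathcal V$ equals $\Psi_S\circ R$, where $R(y)\to w$ and $\Psi_S(w)=0$. A two-dimensional space of holomorphic functions contains nonzero members with different vanishing orders $k<k'$ at $w$. The corresponding $S_0,S\in\mathcal V$ satisfy $|S|\sim c|S_0|^{k'/k}$. By (4), there is $\kappa>1$ with
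$$|S(y)|\le Ce^{-\kappa y^2/2}\qquad(y\ge0).$$

Let $\nu$ correspond to this $S$, and put $M(\lambda)=\int e^{\lambda u}\nu(du)$ for $\operatorname{Re}\lambda\ge0$. This function is continuous, is holomorphic in the interior, and is $O(e^{\varepsilon|\lambda|^2})$ for every $\varepsilon>0$. On the imaginary axis, $|M|\le\|\nu\|$. For real $\lambda\ge1$, Fubini's theorem gives
$$|M(\lambda)|=\lambda e^{-\lambda^2/2}\Big|\int e^{\lambda y}S(y)\,dy\Big|\le C'\lambda\, e^{-(1-1/\kappa)\lambda^2/2}.$$

For any $r>0$, the function $e^{r\lambda}M(\lambda)$ is thus bounded on the boundaries of both quadrants of the right half-plane. By Phragmén–Lindelöf it is bounded in the half-plane, and then bounded by $\|\nu\|$. Letting $r\to\infty$ gives $M=0$. Hence $\nu=0$, a contradiction. ∎

### A2.2 PROOF OF THEOREM 3

Changing the signs of readings where necessary, assume that all distortions are nondecreasing. Let $g_{1,j}$ be strictly increasing on the open interval $I_j$. For $y\in I_j$, put
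$$\phi_j(y)=\sup\{v:\hat g_{1,j}(v)\le g_{1,j}(y)\}.$$
The event $\{x_{jt}\le g_{1,j}(y)\}$ equals $\{Y_{jt}\le y\}$ in the true model. In the learned model it equals $\{\hat Y_{jt}\le\phi_j(y)\}$ up to a null set. Its probability lies in $(0,1)$, so $\phi_j(y)$ is finite. Equality of the observed laws gives
$$H\big((y_{jt})\big)=\hat H\big((\phi_j(y_{jt}))\big)\qquad\text{whenever all }y_{jt}\in I_j, \tag{5}$$
and the same identity for the marginals.

Fix $j$ and a prime reading $Y$ of that sensor. Consider the family formed by the marginal distribution function of $Y$ and the sections $H(\cdot,y')$, where $y'$ ranges over the box in (5).

This family is prime. Suppose all its members agree at two complex points $y,\tilde y$. The entire function $y'\mapsto H(y,y')-H(\tilde y,y')$ vanishes on the box, and hence everywhere. It is the distribution function of the complex measure $\alpha\mapsto F_\alpha(y)-F_\alpha(\tilde y)$. So all the functions (2) agree at $y,\tilde y$ as well.

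By Lemma 3, each $\phi_j$ is the restriction of an increasing affine map $A_j$. Since $H$ and $\hat H$ are entire, (5) with $A_j$ in place of $\phi_j$ extends to $\mathbb R^{mT}$. Thus $(\hat{\mathbf Y}_t)_t\overset d=(A\mathbf Y_t)_t$.

Finally, $g_{1,j}$ and $\hat g_{1,j}\circ A_j$ are nondecreasing and send the law of $Y_{jt}$ to the same law. Uniqueness of quantile functions makes them equal almost everywhere. ∎

### A2.3 PROOF OF THEOREM 1

**Step 1: distortion.** Theorem 3 gives (i). Absorb $A$ into the learned model, so that the readings have the same law. Condition 3 is preserved.

**Step 2: noise.** Under (N2), apply the theorem of Hälvä et al.

Under (N1), let $C,\hat C$ be the noise covariances, and let $\mathbf s,\hat{\mathbf s}$ be the signal arrays. Suppose $\lambda^\top C\lambda>\lambda^\top\hat C\lambda$ for some $\lambda$. Cancelling the smaller Gaussian characteristic function shows that $\lambda\cdot\hat{\mathbf s}$ has a nondegenerate Gaussian factor, which is excluded. By symmetry, $C=\hat C$. Cancelling the common noise gives (ii).

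**Step 3: latent variables.** Absorb the constant shift. By properness, the support of $\mathbf s_t$ is $g_2(\mathcal Z)$, and $g_2$ is a homeomorphism onto it. The same holds for the learned model. Hence $h=g_2^{-1}\circ\hat g_2$ is a homeomorphism that carries the learned latent law to the true one. By invariance of domain, $\hat n=n$ and $h$ maps interior onto interior.

Write $a=h(\hat a)$, applying $h$ at each lag. The map $h$ carries $\hat p(\cdot\mid\hat a)$ to $p(\cdot\mid a)$ for almost every $\hat a$, and by weak continuity for every interior $\hat a$. Likelihood ratios are preserved by bijections. Fixing a reference past $a^0$ and using continuity, we obtain
$$\sum_k\log\frac{p_k(h_k(w)\mid a)}{p_k(h_k(w)\mid a^0)}=\sum_l\log\frac{\hat p_l(w_l\mid\hat a)}{\hat p_l(w_l\mid\hat a^0)} \tag{6}$$
throughout the interior.

At any interior $z$, condition 4 provides $a^1,\dots,a^n$ such that
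$$\Lambda(z)=\Big(\log\frac{p(z\mid a^r)}{p(z\mid a^0)}\Big)_{r\le n} \tag{7}$$
has an invertible Jacobian. By (6), $\Lambda\circ h$ is $C^2$. Since $h$ is continuous, the inverse function theorem shows that $h$ is $C^2$.

Following Yao et al. (2022), apply $\partial_i\partial_l$ with $i\ne l$ to (6). The expression
$$\sum_k\Big[\partial^2_{z_k}\log p_k(h_k\mid a)\,\partial_ih_k\,\partial_lh_k+\partial_{z_k}\log p_k(h_k\mid a)\,\partial_i\partial_lh_k\Big]$$
is then constant in $a$. Condition 4 gives
$$\partial_i\partial_lh_k=0,\qquad \partial_ih_k\,\partial_lh_k=0 .$$
By the first identity, $\partial_ih_k$ depends only on $w_i$. By the second, for each $k$ at most one of these functions is not identically zero. So each $h_k$ depends on at most one coordinate. Injectivity forces every coordinate to be used exactly once, which proves (iii). ∎

### A2.4 PROOF OF PROPOSITION 1

(a) By dependence, there are bounded Borel sets $B_1,B_2$ of positive probability for which the laws of $Y$ given $Y''\in B_i$ differ. On each event, $\ell(Y'')$ is bounded, $V$ keeps its light tail, and $G$ keeps its law and its independence. Lemma 4 shows that these two members of (2) already form a prime family.

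For (b) and (c), suppose a transcendental $R$ witnesses that $Y$ is not prime. Let $R(y)=R(\tilde y)$, and put $D(a)=F(y\mid a)-F(\tilde y\mid a)$. This function is bounded and continuous. Take $\alpha=e^{i\lambda\cdot\mathbf Y_{\rm past}}$, where "past" denotes the preceding $L$ times. Then
$$0=F_\alpha(y)-F_\alpha(\tilde y)=\mathbb E\big[e^{i\lambda\cdot\eta_{\rm past}}\big]\;\mathbb E\big[e^{i\lambda\cdot\mathbf s_{\rm past}}D(\mathbf z_{\rm past})\big].$$
The second factor vanishes on a dense set, and hence everywhere. Since $g_2$ is injective, $D=0$. So every $F(\cdot\mid a)$ is constant on the level sets of $R$.

(b) By Lemma 2(c), $1-F(y\mid a)\sim c_a|R(y)-w|^{k_a}$ for some $c_a>0$ and integer $k_a\ge1$. This gives the excluded relation, with $r=k_a/k_{a'}$.

(c) Choose $y\ne\tilde y$ with $R(y)=R(\tilde y)$, and let $N$ be the distribution function of $\eta_{jt}$. Completeness and continuity give
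$$N\big(y-g_{2,j}(z)\big)=N\big(\tilde y-g_{2,j}(z)\big)\qquad\text{for all }z.$$
The range of $g_{2,j}$ contains an interval, so $N$ has period $y-\tilde y$. This contradicts Lemma 2(a). ∎

### A2.5 PROOF OF COROLLARY 1

(a) A nondegenerate Gaussian array is the independent sum of a small white Gaussian array and another Gaussian array. So condition 1 holds. By (3), no linear functional of a light-tailed signal has a nondegenerate Gaussian factor. So (N1) holds.

Fix $Y=Y_{jT}$, and let primes denote all other entries of an array. Gaussian regression gives $\eta_{jT}=\ell(\eta')+G$, so
$$Y=\big(s_{jT}-\ell(\mathbf s')\big)+\ell(Y')+G .$$
By Proposition 1(a), it suffices to show that $Y$ is not independent of $Y'$.

Suppose it is, and let $K$ be the log moment generating function of $(s_{jT},\mathbf s')$. Then
$$K(\tau,\lambda)-K(\tau,0)-K(0,\lambda)=-\tau\operatorname{Cov}(\eta_{jT},\lambda\cdot\eta').$$
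By (3), the bilinear form on the right is zero. Hence $s_{jT}$ is independent of $\mathbf s'$.

The law of $\mathbf s_T$ given the past $a$ is therefore a product $\mu\otimes Q_a$, where the support of $\mu$ is a nondegenerate interval. So the map $\Lambda\circ g_2^{-1}$ from (7) is almost everywhere a function of the coordinates other than $j$. But this map is injective on a relatively open subset of $\operatorname{supp}\mu\times\operatorname{supp}Q_a$. By Fubini's theorem, that subset contains two points that differ only in coordinate $j$ and have the same image. This is a contradiction.

(b) Apply Proposition 1(a) to $Y_{j2}$, with $Y''=\mathbf Y_1$ and $\ell=0$. Only dependence needs checking. If $Y_{j2}$ were independent of $\mathbf Y_1$, cancelling the noise moment generating functions would make $s_{j2}$ independent of $\mathbf s_1$. By (N2), the entire function $\mathbb Ee^{\lambda s_{j2}}$ would then have no zeros. Hadamard's theorem and (3) would make $s_{j2}$ constant, which is excluded. ∎

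### A2.6 PROOF OF THEOREM 2

The map $\phi=\hat g_1^{-1}\circ g_1$ is a triangular homeomorphism of $\mathbb R^m$, and $(\phi(\mathbf Y_t))_t\overset d=(\hat{\mathbf Y}_t)_t$. We prove by induction that $\phi_j$ is affine. Affine triangular changes of the learned readings preserve the hypotheses, so we may assume that $\phi_1,\dots,\phi_{j-1}$ are the coordinate functions. Write $\phi_j=\phi_j(v,y)$ with $v\in\mathbb R^{j-1}$.

**Dependence on $y$.** Let $B$ be a bounded set of positive probability. Let $F_B(y\mid v)$ be the distribution function of $Y_{jT}$ given $(\mathbf Y_t)_{t<T}\in B$ and $(Y_{iT})_{i<j}=v$. It is real-analytic in $(y,v)$, and
$$F_B(y\mid v)=\hat F_{\phi(B)}\big(\phi_j(v,y)\mid v\big),$$
where $\phi$ acts on $B$ at each time.

Regress $\eta_{jT}$ on the noise in the conditioning readings, and let $\sigma^2>0$ be the residual variance. The conditional law of the signal has a bounded density with respect to its unconditional law. As in A2.5, $F_B(\cdot\mid v)$ is therefore a light-tailed law convolved with $\mathcal N(0,\sigma^2)$. The same holds in the learned model, with variance $\hat\sigma^2$.

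Conditional dependence gives $B_1,B_2$ with $F_{B_1}\not\equiv F_{B_2}$. By analyticity, the two conditional laws differ for a dense set of $v$. For these $v$, Lemmas 4 and 3 show that $\phi_j(v,\cdot)$ is affine. By (3), its slope is $\hat\sigma/\sigma$. Using continuity and rescaling the learned reading, we obtain
$$\phi_j(v,y)=y+b(v)\qquad\text{for all }v,y.$$

**Dependence on $v$.** Let $j>1$, let $q(v,y)$ be the density of $(Y_{iT})_{i\le j}$, and put $M(v,\lambda)=\int e^{\lambda y}q(v,y)\,dy$. Gaussian integration and the light tails show that $M$ is entire, with
$$|M(v,\lambda)|\le Ce^{C(|v|^2+|\lambda|^2)}.$$
The same holds for $\hat M$, and for real arguments $\hat M(v,\lambda)=e^{\lambda b(v)}M(v,\lambda)$.

Restrict $v$ to a real line $v(\tau)$. Differentiating in $\lambda$ at zero shows that $b(v(\tau))$ extends meromorphically to $\mathbb C$. Setting $\lambda=\tau$ gives
$$e^{\tau b(v(\tau))}=\frac{\hat M(v(\tau),\tau)}{M(v(\tau),\tau)} .$$
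The right side is meromorphic of order at most two. A pole of the exponent would produce an essential singularity, so the exponent is entire. By Hadamard's theorem it is a polynomial of degree at most two, and it vanishes at $\tau=0$. Thus $b$ is affine on every line, and hence affine.

This completes the induction. Condition (N1) holds by (3), and Steps 2 and 3 of A2.3 give (ii) and (iii). ∎
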